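# Which Two-Way Road Maps Admit Truthful and Obedient Route Guidance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the traffic assignment problem of Serafino et al. on static two-way networks. There are $n$ drivers with public origins and private destinations. They receive routes without payments and remain free to use any spare road capacity. We seek mechanisms that are strategyproof and whose routes drivers want to follow, at every demand that the original network can carry. By what integer factor must capacities be multiplied before such a mechanism has a bounded approximation ratio?

For $n\ge3$, in the worst case over lengths, capacities and origins, the underlying graph puts the answer in one of three regimes. The factor is $1$ on trees. It lies between $2$ and $5$ on all other cactus graphs, where factor $5$ allows a deferred acceptance mechanism with ratio $3$. On every remaining graph it is exactly $\lceil n/2\rceil$, attained by Serial Dictatorship. The lower bounds hold for randomized mechanisms. If Pareto optimality is also required, every graph with a cycle needs a factor $\Omega(n)$.

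## 1 Introduction

A navigation service that coordinates many drivers must send some of them on detours, because the short roads cannot hold everyone. A driver can resist in two ways: she can name a false destination, and she can leave her assigned route. Serafino et al. [1] capture both in their moneyless *traffic assignment problem* (TAP), in which a driver may use any road that the other drivers' routes have not filled.

They bound the approximation ratios of Serial Dictatorship (SD) and its randomized version by $2^n-1$ and $n$. These bounds need the *deviation on capacious path* (DoCP) assumption, which grants blocked drivers a detour of ample capacity, and they note that SD has no guarantee without it. For general mechanisms their lower bounds are constants: $3$ in the deterministic case and $11/10$ in the universally strategyproof case. Their experiments suggest that enlarging the roads helps.

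A planner is thus left with a basic question. *Given the map of a city, does some mechanism have a guarantee without DoCP, and how much extra capacity does it need?* We answer it for static two-way networks and for demands that the original network can carry. We require mechanisms to be strategyproof and *obedient*, meaning that no truthful driver can shorten her trip by leaving her route. Under these conditions, a capacity factor independent of $n$ suffices exactly when the map is a *cactus*, that is, when no road lies on two cycles.

Section 2 reviews earlier work, and Section 3 gives the model and the classification (Theorem 1). In Section 4 we show that on any map other than a cactus, a factor $\gamma<n/2$ leaves the ratio unbounded (Theorem 2). For $n/2\le\gamma\le n$, SD has ratio at most $(n+1)/(2\gamma+1-n)$ on every map (Theorem 3). On cacti we give a new mechanism with factor $5$ and ratio $3$ (Theorem 4).

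Section 5 extends the impossibility to randomized mechanisms (Theorem 5) and shows that cacti with a cycle need some extra capacity (Theorem 6). Hence, without DoCP or extra capacity, obedient mechanisms face an unbounded ratio in place of the constants of [1], already for three drivers. Finally, Pareto optimality, which [1] uses to secure obedience, is compatible with a constant factor only on trees (Theorem 7).

The analysis of the cactus mechanism is in the Appendix.

## 2 Related Work

Apart from [1], the closest work is that of Caragiannis et al. [2], who brought resource augmentation to mechanism design without money [3]. For metric facility assignment they show that SD has ratio $\gamma/(\gamma-2)$ for every integer $\gamma\ge3$. However, their agents each consume a single resource, whereas a driver consumes a whole path. Other mechanisms for route allocation use payments [4,5] or elicit capacities instead of destinations [6]. Jalota et al. [7] prove unbounded ratios for deterministic online routing. There the obstacle is ignorance of future requests, while our mechanisms see all reports at once.

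Network topology is known to govern the efficiency of equilibria and Braess's paradox [8,9,10]. Obedient allocations are an atomic analogue of the capacitated equilibria of [11]. These works do not elicit destinations. The reaction model comes from [12], and the pairing of honesty with obedience goes back to Myerson [13].

Our cactus mechanism is a form of deferred acceptance [14], a method also applied to approximation without money in [15]. We borrow the fixed-point treatment of matroid constraints from Fleiner [16]. One step of our incentive proof is the "rural hospitals" count, as used by Hatfield and Milgrom [17]. Those results do not cover an agent who lies and then takes unassigned capacity, so we give a full proof. The counting in Theorems 6 and 7 is in the spirit of impartial selection [18].

## 3 Model and Preliminary Definitions

A *map* is a connected simple undirected graph $H=(V,E)$. It is a *cactus* if no edge lies on two cycles, or equivalently if each block is an edge or a cycle. A *network* on $H$ gives each edge $e$ an integer capacity $c(e)\ge1$ and a length $w(e)>0$. The edge stands for two opposite *arcs*, each with that capacity and length. Serafino et al. also describe transit times, but they prove their bounds on static networks, and we consider only those.

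Agent $i\in\{1,\dots,n\}$ has a public origin $O_i$ and a private destination $D_i\in V$. She is *idle* if $D_i=O_i$. An *instance* is a network together with the origins, and a *profile* is a vector $\mathbf D$ of destinations. A *route* is a simple directed path.

An *allocation* $S$ gives each agent a route $S_i$ from $O_i$ to $D_i$, or leaves her *stranded*, in which case $w(S_i)=\infty$. It is *$\gamma$-feasible* if each arc $a$ carries at most $\gamma c(a)$ routes. A profile is *routable* if it has a $1$-feasible allocation that strands nobody. In that case $OPT(\mathbf D)$ is the least total length of such an allocation.

A *mechanism with augmentation $\gamma$*, where $\gamma$ is a positive integer, maps each profile to a $\gamma$-feasible allocation or to a lottery over them. It is *$\alpha$-approximate* if its expected total length is at most $\alpha\cdot OPT(\mathbf D)$ at every routable profile. As in [2], the benchmark uses the original capacities.

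A route is *available* to $i$ at $S$ if each of its arcs $a$ carries fewer than $\gamma c(a)$ routes of other agents. Following [1], $cost_i(S,D_i)$ is the length of a shortest available route from $O_i$ to $D_i$, or $\infty$ if there is none. We consider three properties of a mechanism $M$, each imposed at every routable profile $\mathbf D$.

- $M$ is *strategyproof* (SP) if, for every agent $i$ and report $D_i'$,
$$\mathbb E\,[cost_i(M(\mathbf D),D_i)]\le \mathbb E\,[cost_i(M(D_i',\mathbf D_{-i}),D_i)].$$
The profile after the lie need not be routable.
- $M$ is *obedient* if every allocation $S$ that it may return satisfies $w(S_i)=cost_i(S,D_i)$ for all $i$.
- $M$ is *Pareto optimal* if, for every allocation that it may return, no $\gamma$-feasible allocation shortens some route without lengthening another.

Pareto optimality implies obedience, since moving one agent to a shorter available route harms nobody (cf. [1, Theorem 1]). Without obedience our question would be empty. With $\gamma=2$, an optimum of the original network leaves every route available. Nobody then gains by lying, although the drivers may be unable to take their shortest routes simultaneously.

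Let $\gamma^*(H,n)$ be the least $\gamma$ for which there is a finite $\alpha$ such that every $n$-agent instance on $H$ has an $\alpha$-approximate, SP and obedient mechanism with augmentation $\gamma$. Here $\alpha$ may depend on $H$ and $n$.

**Theorem 1.** *Let $H$ be a map and $n\ge3$.*

1. *If $H$ is a tree, then $\gamma^*(H,n)=1$.*
2. *If $H$ is a cactus with a cycle, then $2\le\gamma^*(H,n)\le5$.*
3. *Otherwise $\gamma^*(H,n)=\lceil n/2\rceil$.*

*The lower bounds hold for randomized mechanisms. The upper bounds are achieved by deterministic polynomial-time mechanisms.*

## 4 Deterministic Mechanisms

We begin with the lower bound, then show that SD matches it, and then turn to cacti.

**Theorem 2.** *Suppose that $H$ is not a cactus and $n\ge2\gamma+1$. For every finite $\alpha$, some instance on $H$ has no deterministic $\alpha$-approximate, SP and obedient mechanism with augmentation $\gamma$.*

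The idea is that two opposite streams of traffic can seal off a junction $x$. A mechanism with a bounded ratio must make room for a driver who claims to be going there. We arrange that the room it makes always helps her to go somewhere else.

Since $H$ is not a cactus, it has nodes $u,v$ joined by three internally disjoint paths. At least two of these have interior nodes. Choose an interior node $s$ on one and $x$ on another. This splits the three paths into five *roads*. Set $K=10(\gamma+1)$. Give every edge of a road the capacity below, and divide the road's length equally among its edges.

| road | $ux$ | $xv$ | $sv$ | $su$ | $uv$ |
|---|---|---|---|---|---|
| capacity | $1$ | $1$ | $1$ | $n$ | $n$ |
| length | $1$ | $1$ | $K$ | $K+3$ | $K$ |

All other edges are *heavy*: they have capacity $n$ and a length $B>2K+3$, fixed later. A set $A_u$ of $\gamma$ agents starts at $u$, and a set $A_s$ of $\gamma+1$ agents starts at $s$. Any further agents are idle. We use three kinds of profile.

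- In $\mathbf D^0$, the agents of $A_u$ report $v$ and those of $A_s$ report $u$.
- For $i\in A_s$, the profile $\mathbf D^i$ arises from $\mathbf D^0$ when $i$ switches to $v$.
- For $j\in A_u\cup\{i\}$, the profile $\mathbf D^{ij}$ arises from $\mathbf D^i$ when $j$ switches to $x$.

The routes $uv$, $su$, $sv$, $ux$ and $sux$ show that all these profiles are routable, with $OPT\le n(K+4)$.

The roads $su$ and $uv$ are always available. Hence a shortest available route for each of the following trips is one of those listed.

| trip | possible routes (lengths) |
|---|---|
| $u$ to $v$ | $uxv\ (2)$, $\ uv\ (K)$ |
| $s$ to $u$ | $svxu\ (K+2)$, $\ su\ (K+3)$ |
| $s$ to $v$ | $sv\ (K)$, $\ suxv\ (K+5)$, $\ suv\ (2K+3)$ |

Moreover, an obedient allocation never assigns $usvx$, because the shorter route $uvx$ would be available.

**Lemma 1.** *Every obedient $\gamma$-feasible allocation has the following properties.*

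*(a) At $\mathbf D^0$, some agent of $A_s$ has route $su$.*

*(b) At $\mathbf D^i$, if $i$ has route $sv$, then $svxu$ is available to her. Otherwise some agent of $A_u\cup\{i\}$ uses the road $uv$.*

*(c) At $\mathbf D^{ij}$, suppose that $j$ is not stranded and uses no heavy edge. Then her cost for destination $v$ is $2$ if $j\in A_u$, and at most $K+5$ if $j=i$.*

*Proof.* (a) The route $svxu$ holds only $\gamma$ agents.

(b) The other agents use arcs of $svxu$ only by taking that whole route. If $i$ has route $sv$, at most $\gamma-1$ of them do so. If she does not, then all $\gamma+1$ agents of $A_u\cup\{i\}$ travel from $u$ to $v$ along $uxv$ or $uv$, and $uxv$ holds only $\gamma$.

(c) Apart from $j$, only the $\gamma$ agents of $(A_u\cup\{i\})\setminus\{j\}$ can use arcs of $uxv$, and each uses all of them or none. If $uxv$ is available to $j$, we are done. Otherwise all these $\gamma$ agents use it, so $j$ enters $x$ from the side of $v$. Then at most $\gamma-1$ agents of $A_s\setminus\{i\}$ have route $svxu$.

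No agent of $A_u$ uses the road $sv$, so $sv$ is available to $i$. If $j=i$, her cost is $K$. If $j\neq i$, then $i$ has the longer route $suxv$, contradicting obedience. ∎

*Proof of Theorem 2.* Choose $B$ so that also $B>\alpha n(K+4)$, and suppose that such a mechanism exists. By (a), some $i\in A_s$ pays $K+3$ at $\mathbf D^0$. By SP, the route $svxu$ is not available to her at $\mathbf D^i$. By (b), some $j\in A_u\cup\{i\}$ therefore uses $uv$ at $\mathbf D^i$. She pays $K$ if $j\in A_u$ and $2K+3$ if $j=i$.

At $\mathbf D^{ij}$, the approximation guarantee excludes stranding and heavy edges. By (c), $j$ gains by reporting $x$, a contradiction. ∎

For $H=K_4$, the edges of capacity $n$ form a spanning tree, so every profile is routable. The theorem thus also applies when a mechanism must route everybody at all profiles, as in [1].

With one driver fewer, SD succeeds on every map.

**Definition 1.** *Serial Dictatorship (SD) treats the agents in the order $1,\dots,n$. Each receives a shortest route among those avoiding the arcs $a$ that already carry $\gamma c(a)$ routes. She is stranded if there is none.*

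**Theorem 3.** *If $n\le2\gamma$, then on every instance SD is SP, obedient and $\alpha$-approximate, where*
$$\alpha=\max\Big\{1,\ \frac{n+1}{2\gamma+1-n}\Big\}.$$

*Proof.* Whatever $i$ reports, every route available to her avoids the arcs filled by agents $1,\dots,i-1$. These arcs do not depend on her report, and when truthful she receives a shortest route avoiding them. This gives SP and obedience.

Fix a routable profile and an optimal $1$-feasible allocation. Let $o_i$ and $d_i$ be the lengths of the routes of $i$ in the optimum and under SD, and let $R_i=\sum_{j\le i}(o_j+d_j)$. For $i\le\gamma$ no arc is full, so $d_i\le o_i$. This settles the case $n\le\gamma$. For $i>\gamma$, put $k=2\gamma+1-i\ge1$. We prove by induction that
$$d_i\le o_i+R_{i-1}/k, \tag{1}$$
so in particular nobody is stranded.

Consider the moment when $i$ is treated. Since $i-1<2\gamma$, a full arc has original capacity $1$ and carries exactly $\gamma$ routes. A route never uses an edge in both directions. Hence the reverse of a full arc carries at most $i-1-\gamma=\gamma-k$ routes.

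Fix a finite $t$ with $0\le t\le d_i$. Let $\varphi(y)$ be the minimum of $t$ and the distance from $O_i$ to $y$ along arcs that are not full. Thus $\varphi(D_i)-\varphi(O_i)=t$. For an arc $a=(y,z)$ with reverse $\bar a$, define
$$\Delta(a)=\varphi(z)-\varphi(y),\qquad \eta(a)=\max\{0,\Delta(a)-w(a)\},$$
and let $X=\sum_a\eta(a)$. Only full arcs have $\eta(a)>0$. Since $\Delta(\bar a)=-\Delta(a)$ and $w(\bar a)=w(a)$, every arc satisfies
$$-w(a)+\eta(a)-\eta(\bar a)\ \le\ \Delta(a)\ \le\ w(a)+\eta(a).$$

Let $Y=\sum_{j<i}(\varphi(D_j)-\varphi(O_j))$. Summing the left inequality over the SD routes of the agents $j<i$ gives
$$Y\ge-\sum_{j<i}d_j+kX.$$
The optimum uses each full arc at most once. Summing the right inequality over the optimal routes of the agents $j\le i$ therefore gives
$$Y+t\le\sum_{j\le i}o_j+X.$$
Hence $t\le o_i+R_{i-1}-(k-1)X$. The optimal route of $i$ alone gives $t\le o_i+X$. Adding $k-1$ times this inequality to the previous one yields $kt\le ko_i+R_{i-1}$. As $t$ was arbitrary, (1) follows.

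We now have $R_\gamma\le2\sum_{j\le\gamma}o_j$, and $R_i\le(1+1/k)R_{i-1}+2o_i$ for $i>\gamma$. Therefore
$$R_n\le2\,OPT\prod_{k=2\gamma+1-n}^{\gamma}\frac{k+1}{k}=\frac{2(\gamma+1)}{2\gamma+1-n}\,OPT.$$
Subtracting $OPT$ gives the claimed ratio. ∎

For $k=1$, inequality (1) has the form of the recurrence that [1] derives from DoCP. Here it follows from the symmetry of the roads.

With more drivers SD fails even on a cycle, where two opposite streams can again seal off a junction. Our remedy is to give a driver who is refused her short route top priority in the opposite direction.

We first describe the mechanism on a cycle of total length $\Lambda$, with $\gamma=5$. Let $c^*$ be the least capacity. An edge or arc is *narrow* if its original capacity is less than $2c^*$, and *wide* otherwise.

For each agent, fix a shortest-path tree from her origin. It has a clockwise and a counterclockwise *branch*, each of length at most $\Lambda/2$. Her *short route* is the path in this tree to her reported destination. Unless she is idle, her *long route* is the other way round.

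An agent is *one-sided* if one of her branches contains all narrow edges, and *two-sided* otherwise. This distinction uses only public data. A *contender* is a one-sided agent whose short route contains a narrow edge. The direction of that route is the same for all reports that make her a contender.

**Lemma 2.** *The origins of all one-sided agents lie in the same component of the cycle with the narrow edges removed.*

*Proof.* For a one-sided agent, let $Q$ be the part of her branch from its first narrow edge to its last, inclusive. It has length at most $\Lambda/2$. The rest of the cycle is the component containing her origin, and it has length at least $\Lambda/2$. Narrow edges have positive length, so at most one component is that long. ∎

Call the narrow arcs of one direction, in the order in which they are met from this component, a *lane*. Each route of a contender uses an initial segment of one lane, and its *depth* is the number of arcs in that segment. A set of such routes *fits* if, together with the short routes of the two-sided agents, it puts at most $5c(a)$ routes on each lane arc $a$ that it uses.

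**Definition 2.** *For a set $F$ of contenders, the* scan for $F$ *treats each direction separately, as follows.*

1. *List the long routes of the members of $F$ that run in this direction, by agent index.*
2. *Append the short routes of all contenders that run in this direction, including members of $F$, by agent index.*
3. *Go through the list, and accept each route that fits together with those already accepted.*

*Let $\Phi(F)$ be the set of contenders whose short route is rejected. The* Deferred Diversion *mechanism (DD) computes the least fixed point $F^*$ of $\Phi$. It* diverts *the members of $F^*$ to their long routes and gives everyone else her short route.*

The users of successive arcs of a lane form nested sets, so the sets that fit are the independent sets of a laminar matroid. A scan is the greedy algorithm. It rejects a route exactly when the earlier routes of the list span it. Hence $\Phi$ is monotone. Its least fixed point is reached from $\emptyset$ in at most $n$ iterations, and is contained in every $F$ with $\Phi(F)\subseteq F$.

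On a cactus, project all origins and destinations to their nearest nodes in each block. Run DD on each cycle, and join the pieces along the bridges. If the result is not $5$-feasible, return the allocation of SD. The Appendix shows that this exception never occurs within one report of a routable profile.

**Theorem 4.** *On every instance on a cactus, with any number of agents, DD is an SP, obedient and $3$-approximate mechanism with augmentation $5$.*

## 5 Randomized Mechanisms

Lotteries do not move the threshold of Theorem 2, even though SP is required only in expectation.

**Theorem 5.** *Suppose that $H$ is not a cactus and $n\ge2\gamma+1$. For every finite $\alpha$, some instance on $H$ has no randomized $\alpha$-approximate, SP and obedient mechanism with augmentation $\gamma$.*

*Proof.* We may assume $\alpha\ge1$. Use the instance of Theorem 2 with
$$\delta=\frac1{2(\gamma+1)^2},\qquad B=\frac{\alpha n(K+4)}{\delta},$$
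and suppose that such a mechanism exists. By Markov's inequality, the hypothesis of Lemma 1(c) fails with probability at most $\delta$ at each $\mathbf D^{ij}$.

By Lemma 1(a), some $i\in A_s$ has route $su$ at $\mathbf D^0$ with probability at least $1/(\gamma+1)$. Her cost is $K+2$ when $svxu$ is available and $K+3$ otherwise. By SP, $svxu$ is unavailable to her at $\mathbf D^i$ with probability at least $1/(\gamma+1)$. By Lemma 1(b), with at least this probability some agent of $A_u\cup\{i\}$ uses $uv$ at $\mathbf D^i$.

An agent $j\in A_u$ has expected cost at most $2+\delta(K-2)$ if she reports $x$. So she uses $uv$ at $\mathbf D^i$ with probability at most $\delta$. Consequently $i$ has route $suv$ with probability at least $1/(\gamma+1)-\gamma\delta$, and her expected cost at $\mathbf D^i$ is at least
$$K+(K+3)\Big(\frac1{\gamma+1}-\gamma\delta\Big).$$
By reporting $x$ she would pay at most $K+5+\delta(K+3)$ in expectation. SP thus requires
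$$5\ge(K+3)\Big(\frac1{\gamma+1}-(\gamma+1)\delta\Big)=\frac{K+3}{2(\gamma+1)},$$
which contradicts $K=10(\gamma+1)$. ∎

The remaining bounds use the *triangle network* on a cactus with a cycle. Choose nodes $u,x,v$ on the cycle. The roads $ux$ and $xv$ get capacity $1$ and length $1$, and the road $uv$ gets capacity $n$ and length $3$. Other edges are irrelevant, because a route between nodes of the cycle stays on it. Note that a mechanism with a finite ratio never strands an agent at a routable profile.

**Theorem 6.** *If $H$ is a cactus with a cycle and $n\ge3$, then some instance on $H$ has no randomized SP and obedient mechanism with augmentation $1$ and a finite ratio.*

*Proof.* Place three agents at $u$ in the triangle network, and let the rest be idle. For $T\subseteq\{1,2,3\}$ with $|T|\le2$, let the members of $T$ report $x$ and the others report $v$. These profiles are routable. Let $p_i(T)$ be the probability that $i$ drives along the road from $u$ to $x$.

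Capacity gives $\sum_ip_i(T)\le1$, and obedience gives equality for $T=\emptyset$. Two agents cannot both enter $x$ from the side of $v$, so $p_i(\{i,k\})+p_k(\{i,k\})\ge1$ for $i\ne k$.

SP gives two further inequalities.

- If an agent bound for $v$ reports $x$ and receives $ux$, then $uxv$ is available to her. Otherwise she still has $uv$. Hence $p_i(\{k\})\ge p_i(\{i,k\})$ for $i\ne k$.
- If the only agent bound for $x$ reports $v$, then $uvx$ is always available to her, and so is $ux$ when she receives $uxv$. Hence $p_k(\{k\})\ge p_k(\emptyset)$.

Together these give the contradiction
$$3\ge\sum_k\sum_ip_i(\{k\})\ge\sum_kp_k(\emptyset)+\sum_k\sum_{i\ne k}p_i(\{i,k\})\ge1+3.\qquad∎$$

*Proof of Theorem 1.* On a tree routes are unique, so SD with $\gamma=1$ is optimal at every routable profile. It is SP and obedient by the first paragraph of the proof of Theorem 3, which does not use $n\le2\gamma$. Part 2 follows from Theorems 4 and 6, and part 3 from Theorems 3 and 5. ∎

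DD is obedient but not always Pareto optimal. This cannot be avoided.

**Theorem 7.** *Suppose that $H$ has a cycle and $n\ge4\gamma+2$. For every finite $\alpha$, some instance on $H$ has no randomized $\alpha$-approximate, SP and Pareto optimal mechanism with augmentation $\gamma$.*

*Proof.* Such a mechanism is obedient, so by Theorem 5 we may assume that $H$ is a cactus. Take the triangle network with $m=2\gamma+1$ agents going from $u$ to $v$, another $m$ going from $v$ to $u$, and the rest idle. Let $i$ range over the first group and $j$ over the second. Write $\mathbf D^i$, $\mathbf D^j$ and $\mathbf D^{ij}$ for the profiles in which the indicated agents report $x$ instead. All are routable.

At $\mathbf D^{ij}$, let $p_{ij}$ be the probability that $i$ receives $ux$, and $q_{ij}$ the probability that $j$ receives $vx$. If they received $uvx$ and $vux$, exchanging their last roads would shorten both routes and increase no load. Hence $p_{ij}+q_{ij}\ge1$.

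When $i$ receives $ux$, at most $\gamma-1$ other agents use arcs of $uxv$, so that route is available to her. By SP and obedience, she receives $uxv$ at $\mathbf D^j$ with probability at least $p_{ij}$. Capacity then gives $\sum_ip_{ij}\le\gamma$ for each $j$. Symmetrically, $\sum_jq_{ij}\le\gamma$ for each $i$. Summing over all pairs gives $m^2\le2m\gamma$, which is false. ∎

## 6 Conclusions

On static two-way networks, strategyproof and obedient guidance has a bounded ratio with constant augmentation exactly on cacti. With Pareto optimality this holds exactly on trees. A single road lying on two cycles raises the worst-case augmentation to $\lceil n/2\rceil$, and on such maps no mechanism needs less than Serial Dictatorship. Some restriction on the instances, such as DoCP, is therefore unavoidable for general maps.

We have not determined the exact factor for cacti, which lies between $2$ and $5$, nor the best ratio at $n=2\gamma$ in general. Our incentive guarantee for DD covers arbitrary lies from routable profiles. We do not know whether it can be extended to true demands that the original network cannot carry.

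## A Appendix

We prove Theorem 4, first on a cycle and then on a cactus.

### A.1 Deferred Diversion on a Cycle

A profile is *nearly routable* if it differs from a routable profile in at most one report.

**Lemma 3.** *Let $a$ be an arc and $Z$ a set of edges. At a routable profile, at most $c(a)+\sum_{e\in Z}c(e)$ agents have a route, short or long, that uses $a$ and misses some edge of $Z$. At a nearly routable profile the bound increases by at most $1$.*

*Proof.* In a $1$-feasible allocation that strands nobody, each such agent takes either that route or her other one. In the first case she uses $a$. In the second she traverses an edge of $Z$ in the direction opposite to $a$. Changing one report affects one agent. ∎

**Lemma 4.** *At a nearly routable profile, every scan accepts all long routes in its lists, and the allocation of Definition 2 is $5$-feasible and obedient.*

*Proof.* If one-sided agents exist, let $Q$ be the path from the proof of Lemma 2. A contender's short route contains an end edge of $Q$, determined by her direction, and her long route misses that edge.

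Fix a narrow arc $a$. View the cycle as a circle, and let $z$ be the point opposite the midpoint of $a$. A path of length at most $\Lambda/2$ that contains the edge of $a$ avoids $z$. This applies to every short route through $a$, and to $Q$ if it exists. We choose narrow edges $e',e''$ as follows.

- If $z$ lies on a narrow edge, let $e'=e''$ be that edge. Every short route through $a$ misses it, and there are no one-sided agents.
- Otherwise, let $e',e''$ be the first narrow edges met from $z$ in the two directions. A path that avoids $z$ and contains both contains all narrow edges, so it is not the short route of a two-sided agent. If $Q$ exists, $e'$ and $e''$ are its end edges.

In both cases, every short route of a two-sided agent through $a$, and every long route of a contender, misses $e'$ or $e''$. By Lemma 3, the number of these routes through $a$ is at most
$$c(a)+2(2c^*-1)+1<5c(a).$$
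Hence every scan accepts all long routes. At the fixed point, the accepted routes are therefore exactly the routes assigned to contenders. So no narrow arc is overloaded.

Now let $a$ be wide, and let $e^*$ be an edge of capacity $c^*$. At most $5c^*$ assigned routes use both $a$ and $e^*$. By Lemma 3, at most $c(a)+c^*+1$ use $a$ and miss $e^*$. Since $c(a)\ge2c^*$, the total is at most $4c(a)+1\le5c(a)$.

Finally, the short route of a diverted agent was rejected in the scan for $F^*$, so other agents fill one of its arcs. Everyone else has a shortest route. The allocation is thus obedient. ∎

**Lemma 5.** *DD is SP on a cycle.*

*Proof.* Let $\mathbf D$ be routable, and let $\mathbf D'$ arise from a lie by $i$. Lemma 4 applies to both profiles. Write $\Phi'$ and $F'$ for the map and its least fixed point at $\mathbf D'$.

Agent $i$ can gain only if she is diverted at $\mathbf D$ and her true short route $P$ is available to her at $\mathbf D'$. Suppose that both hold. Say that $P$ is clockwise and has depth $d$. Since $i$ is one-sided, her lie does not change the capacity left by the two-sided agents. At $\mathbf D'$ she uses the clockwise lane only if she is a contender and is not diverted.

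*Case 1: at $\mathbf D'$, agent $i$ uses at most $d$ arcs of the clockwise lane.* Put $F=F'\setminus\{i\}$. We compare the scan for $F$ at $\mathbf D$ with the scan for $F'$ at $\mathbf D'$.

The clockwise lists differ only at the position of $i$, where the list at $\mathbf D$ has $P$. We claim, by induction along the list, that $P$ is accepted and that all decisions on other agents' routes agree. The routes of other agents accepted at $\mathbf D'$ fit together with $P$, because $P$ is available. So each of them, and $P$, is accepted in its turn. A route of another agent rejected at $\mathbf D'$ is rejected again, because $P$ covers every lane arc that $i$ occupied.

The counterclockwise list at $\mathbf D$ is the list at $\mathbf D'$, possibly without the long route of $i$. So it produces no new rejection. Thus $\Phi(F)\subseteq F$, and hence $F^*\subseteq F$. This contradicts $i\in F^*$.

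*Case 2: at $\mathbf D'$, agent $i$ receives a short route of depth greater than $d$.* The two profiles now have the same contenders. Define the monotone maps
$$\Psi(F)=\Phi(F\setminus\{i\}),\qquad\Psi'(F)=\Phi'(F\setminus\{i\}),$$
which never list the long route of $i$. The iterations of $\Psi$ and $\Phi$ from $\emptyset$ agree up to and including the first set that contains $i$. Hence the least fixed point $G$ of $\Psi$ contains $i$. Likewise, since $i\notin F'$, the least fixed point of $\Psi'$ is $F'$.

The scan for $G\setminus\{i\}$ at $\mathbf D$ rejects $P$. The same scan at $\mathbf D'$ therefore rejects the deeper route of $i$ and is otherwise identical. So $\Psi'(G)=G$, and consequently $F'\subseteq G$.

For a fixed point $F$ of $\Psi'$, let $N(F)$ count the accepted routes of positive depth in the scan for $F\setminus\{i\}$ at $\mathbf D'$. A contender outside $F$ contributes one such route. So does a member of $F$, unless she is $i$ or her long route has depth $0$, in which case she contributes none. Since $F'\subseteq G$ and $i\in G\setminus F'$, we get $N(G)<N(F')$.

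On the other hand, $N(F)$ is the sum, over the two lanes, of the matroid rank of the listed routes of positive depth. Enlarging $F$ only adds routes to the lists, so $N(G)\ge N(F')$. This is a contradiction. ∎

**Lemma 6.** *DD is $3$-approximate on a cycle.*

*Proof.* Fix a routable profile and an optimum. Suppose that DD diverts $f\ge1$ agents whose short routes are clockwise. Let $a$ be the first full arc of the clockwise lane in the allocation of DD. Each of these $f$ short routes uses an initial segment of the lane that contains a full arc, so each contains $a$.

The clockwise long routes of contenders all miss the same end edge of $Q$. By Lemma 3, fewer than $c(a)+2c^*\le3c(a)$ of them use $a$. Since $a$ carries $5c(a)$ routes, at least $c(a)$ of these are short routes. Thus at least $f+c(a)$ agents have a short route through $a$, and the optimum sends at least $f$ of them the long way.

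The same holds counterclockwise. So the optimum uses at least $|F^*|$ long routes, each of length at least $\Lambda/2$, and $|F^*|\Lambda\le2\,OPT$. The short routes of all agents have total length at most $OPT$. The cost of DD is therefore at most $OPT+|F^*|\Lambda\le3\,OPT$. ∎

### A.2 From Cycles to Cacti

*Proof of Theorem 4.* A route in a cactus amounts to an independent choice, in each block, of a route between the projections of its endpoints. This piece is empty if the projections coincide. Hence lengths and the values $cost_i$ are sums over blocks. The projected origins are public, and a routable or nearly routable profile projects to a profile of the same kind in each block.

At a nearly routable profile, Lemma 4 gives feasibility and obedience on every cycle. An arc $a$ of a bridge carries at most $c(a)+1\le5c(a)$ routes and offers no choice. So the joined allocation is $5$-feasible and obedient, and the exception that calls SD does not occur.

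A lie changes only the liar's projected reports. By Lemma 5 she gains on no cycle. She cannot gain on a bridge either, since there her truthful cost is already the least possible. This proves SP.

Finally, an optimum restricts to a $1$-feasible allocation on each block, and it has the same cost as DD on each bridge. Summing Lemma 6 over the cycles gives the ratio $3$. ∎
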